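# TIME-INVARIANT OPTIMAL ROUTES IN DYNAMIC NETWORKS NEED NOT BE STATIC, AND THEIR INVERSE PROBLEM IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We consider networks without waiting, over an infinite horizon, whose travel times are continuous and bounded above and below. Suppose that every origin–destination pair has a unique fastest path, the same for all departure times. Must some constant link costs produce the same routes? A periodic example on four nodes shows that they need not exist. We then classify the inverse problem of deciding whether a given table of routes arises in this way. For constant travel times it is a linear program. We prove that it is Σ⁰₁-complete for periodic travel times and Σ¹₁-complete for general ones, even if every path has at most two links. The failure of constant costs and the hardness carry over to Pareto optimal paths to a single destination, with travel time and a given constant toll as the objectives.*

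Keywords: dynamic network, principle of optimality, inverse shortest path problem, Pareto optimization, undecidability.

## 1. INTRODUCTION

Bellman's routing recursion [2] assumes that the cost of a link does not depend on when the link is entered. Cooke and Halsey [8] removed this assumption by means of a time grid, and Kostreva and Wiecek [15] treated several objectives. Getachew, Kostreva and Lancaster [10] dispensed with the grid. They replace each cost function by a constant, its infimum, apply backward dynamic programming, and repair the answer in further iterations. No repair is needed when the costs are constant.

This suggests a converse question. Suppose that the costs vary but the optimal routes do not. Is there then some constant costing, perhaps better chosen than the infimum, for which one pass of dynamic programming returns these routes? If not, which tables of routes can be optimal at all times?

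The static side is well understood. Finding constant lengths that make prescribed paths shortest is the inverse shortest path problem (see Burton and Toint [5]), and its feasibility is a linear program. Bodwin [4] characterized systems of unique shortest paths by forbidden patterns drawn on surfaces. Cizma and Linial [6, 7] studied systems that are closed under subpaths but come from no choice of lengths.

On the dynamic side, the closest work is that of Adamo, Ghiani and Guerriero [1]. They call a network *path ranking invariant* if the order of its paths by duration does not depend on the departure time. Their travel times become constant after a finite horizon, and they observe that the final values then serve as constant costs. They also give a sufficient condition for invariance that can be tested by linear programming. We know of no earlier answer to the questions above when travel times keep varying, as they do in a daily cycle.

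Undecidability is known for some related problems about monotone maps, including the word problem for lattice-ordered groups [11] and total termination of rewriting [18]; see also [3]. A route table is a restrictive language for such problems, since it supplies only strict inequalities, each required at all times. Our main tool, Theorem 3, recovers equations and discrete data from inequalities of this kind.

For continuous travel times that are bounded above and below, we prove the following.

1. A network with periodic travel times and no overtaking can have time-invariant fastest routes that no constant costs produce (Section 4). It can even be path ranking invariant (Theorem 6).
2. Deciding whether a table is produced by periodic travel times is Σ⁰₁-complete, that is, equivalent to the halting problem. No computable function bounds the number of linear pieces that the travel times need (Theorem 5 and its corollary).
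3. Without periodicity the problem is Σ¹₁-complete, and so lies beyond every level of the arithmetical hierarchy (Theorem 5).
4. The failure of constant costs and the hardness persist for Pareto optimal paths to one destination, with travel time and a given constant toll as objectives (Theorem 6).

## 2. PROBLEM DEVELOPMENT

### Notation, definitions, and terminology

*Networks and travel times*

A network is a finite directed graph without loops or parallel links. Paths do not repeat nodes. Each link $(i,j)$ has a continuous travel time $c_{ij}:[0,\infty)\to\mathbb R$, bounded above and below by positive constants. Its arrival map is $a_{ij}(t)=t+c_{ij}(t)$.

As in [10], a link is costed on entry and there is no waiting. The arrival map $a_\Pi$ of a path $\Pi$ is therefore the composition of those of its links. The travel times are *FIFO* if all $a_{ij}$ are strictly increasing, and *periodic* if the $c_{ij}$ have a common period. FIFO is not assumed unless stated.

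*Route tables*

A *table* $T$ is a network with one chosen path $R(i,j)$ for every pair $i\ne j$ such that $j$ is reachable from $i$. Travel times *realize* $T$ if
$$a_{R(i,j)}(t)<a_\Pi(t)\qquad\text{for all }t\ge0$$
whenever $\Pi\neq R(i,j)$ is a path from $i$ to $j$. The table is *realizable*, *periodically realizable* or *static* if some travel times, some periodic ones or some constant ones realize it.

A table is *two-stage* if its nodes are divided into sources, hubs and sinks, every link goes from a source to a hub or from a hub to a sink, and each source shares at most two hubs with each sink.

*Clocks and systems*

A *clock* is an increasing homeomorphism of $\mathbb R$. Products denote composition, the rightmost factor acting first. We write $f\prec g$ if $f(t)<g(t)$ for all large $t$. This strict partial order is preserved by composition with a clock on either side.

A *system* is a finite set of inequalities $u<v$ between words, not both empty. The empty word $1$ denotes the identity. A *solution* assigns a clock to each letter so that $u\prec v$ for every inequality. It is *periodic* if all its clocks commute with one translation $t\mapsto t+D$, $D>0$. The inequalities then hold on all of $\mathbb R$ with a positive margin, so they survive small uniform perturbations of the same period.

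The *link system* $\Lambda(T)$ of a table has the links as its letters. It has an inequality $R(i,j)<\Pi$ for every competing path $\Pi$, each path being written with its first link on the right.

*Schemes*

A *scheme* is a finite set of inequalities $u\le v$ and $u<v$ between nonempty words, with some letters declared *advancing*. An equation abbreviates two weak inequalities.

An *integer model* assigns to each letter a nondecreasing map $\mathbb Z\to\mathbb Z$ that is unbounded above and below. At all large $n$ the inequalities must hold, and $g(n)>n$ for each advancing letter $g$. The model is *periodic* if its maps commute with a common nonzero translation.

*Tilings*

A *tile set* is a set $Q=\{1,\dots,m\}$ with two relations saying which tile may be east, or north, of which. For Wang tiles the relations say that the colors of touching edges agree. We use two published results about Wang tiles.

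**(H)** (Harel [13].) It is Σ¹₁-complete to decide whether $Q$ tiles $\mathbb N^2$ with tile 1 occurring infinitely often in the first column.

**(GK)** (Gurevich and Koryakov [12]; see also [14].) It is Σ⁰₁-complete to decide whether $Q$ has a doubly periodic tiling of $\mathbb Z^2$. The tile sets that have one are recursively inseparable from those that do not tile $\mathbb Z^2$.

## 3. THE CONSTRUCTION

The construction turns a tile set into a routing problem in four computable steps. Section 5 proves that each step is correct.

### Step 1. From tiles to a scheme

The scheme $\Delta_0(Q)$ has letters $e,E,U,\rho_1,\dots,\rho_m$, of which $E$ and $U$ are advancing. Its inequalities are:

- (D1) $eE=E$, $\;eU=U$, $\;EU=UE$;
- (D2) $e\le\rho_1\cdots\rho_m e$;
- (D3) $\rho_jE\rho_ie<Ee$ if $j$ may not be east of $i$, and $\rho_jU\rho_ie<Ue$ if $j$ may not be north of $i$.

The scheme $\Delta_1(Q)$ has two more letters $b,s$, and also contains

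- (D4) $bU=Ub$, $\;b\le sb$, and $s\rho_jUb\le sb$ for all $j\ne1$.

### Step 2. From a scheme to a system

For a scheme $\Delta$, the system $\Phi(\Delta)$ has three new letters $\sigma,\eta,\kappa$ and the inequalities:

- (S1) $\kappa<\sigma\kappa\sigma$, $\;1<\eta$, $\;\sigma\eta\sigma<\eta$;
- (S2) $g\sigma<\sigma g$ for every letter $g$ of $\Delta$, and $1<g$ if $g$ is advancing;
- (S3) $u\sigma<\sigma v$ for each $u\le v$ in $\Delta$, and $\eta u\sigma<v$ for each $u<v$ in $\Delta$.

### Step 3. From a system to a table

Let $\Phi$ be a system. We describe the two-stage table $T(\Phi)$ by listing the hubs joined to each source and sink.

Take a hub $o$. For each letter $x$, take two hubs $x',x''$ and three sinks, with hub sets $\{o,x'\}$, $\{x',x''\}$ and $\{x'',o\}$. Regard these sinks as the edges of an undirected graph on the hubs. The triangle $o,x',x'',o$ represents $x$, and its reverse represents $x^{-1}$.

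For an inequality $u<v$, reading $v^{-1}u$ from right to left gives a closed walk $h_0=o,h_1,\dots,h_k=o$, with $k\ge3$. Let $Y_i$ be the sink joined to $h_{i-1}$ and $h_i$. With indices modulo $k$, add the following new nodes for this inequality:

- hubs $z_1,\dots,z_k$, and a source $Z$ joined to all of them;
- sources $B_i$ joined to $h_{i-1},h_i,z_i$;
- sinks $W_i$ joined to $z_i,h_i,z_{i+1}$.

The source–sink pairs with more than one common hub are exactly those below. The last column defines the table, since every other pair of nodes is joined by at most one path.

| | Source | Sink | Common hubs | Route passes through |
|---|---|---|---|---|
| (a) | $B_i$ | $Y_i$ | $h_{i-1},h_i$ | $h_{i-1}$ |
| (b) | $B_i$ | $W_{i-1}$ | $h_{i-1},z_i$ | $z_i$ |
| (c) | $B_i$ | $W_i$ | $z_i,h_i$ | $h_i$ |
| (d) | $Z$ | $W_i$ | $z_i,z_{i+1}$ | $z_i$ |

This follows the familiar idea of attaching a subdivided disc along each relator of a group presentation.

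### Step 4. From a table to a Pareto problem

Let $T$ be a two-stage table with sinks $V_1,\dots,V_J$. Add a destination $d$ and links $(V_j,d)$. Put a constant toll $j$ on $(V_j,d)$ and a toll 1 on all other links. The objectives are travel time and total toll.

For $i\ne d$, let $\mathcal E_i$ consist of the paths $R(i,V_j)$ followed by $(V_j,d)$, for all sinks $V_j$ reachable from $i$; the first part is empty if $i=V_j$. The problem $P(T)$ asks for travel times that make $\mathcal E_i$ the set of Pareto optimal paths from $i$ to $d$, for every $i$ and every departure time.

## 4. AN EXAMPLE

The nodes are the integers modulo 4. Fix $0<\varepsilon<1$. The links $(i,i+2)$ have arrival map $f$ and the links $(i,i+1)$ have arrival map $g$, where
$$f(t)=t+2\pi+\varepsilon\sin t,\qquad g(t)=t+2\pi+\varepsilon\cos t .$$
These travel times are periodic and FIFO. Each lies within 1 of $2\pi$, so one link always beats two, and two always beat three. Only four choices remain.

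| Origin | Destination | Route (arrival map $gf$) | Competitor (arrival map $fg$) |
|---|---|---|---|
| 0 | 3 | 0 – 2 – 3 | 0 – 1 – 3 |
| 1 | 0 | 1 – 3 – 0 | 1 – 2 – 0 |
| 2 | 1 | 2 – 0 – 1 | 2 – 3 – 1 |
| 3 | 2 | 3 – 1 – 2 | 3 – 0 – 2 |

By Taylor's formula,
$$\begin{aligned}gf(t)-fg(t)&=\varepsilon[\cos(t+\varepsilon\sin t)-\cos t]-\varepsilon[\sin(t+\varepsilon\cos t)-\sin t]\\&\le\left(-\varepsilon^2+\tfrac12\varepsilon^3\right)(\sin^2t+\cos^2t)<0 .\end{aligned}$$
Thus each listed route wins at every departure time.

However, the four routes together use each of the eight links once, and so do the four competitors. Under constant costs the two groups have the same total cost, so the routes cannot all win. The table is not static.

*Remark:* This table is one of Bodwin's static obstructions, the torus of [4, Figure 6]. That a commutator of periodic clocks can move every point in the same direction is classical; see Wood [17]. The example combines these two facts.

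## 5. THEORETICAL RESULTS

Theorems 1 to 4 show that solvability is preserved between tables, systems, schemes and tilings. Theorem 5 is the main result.

**THEOREM 1:** *Let $T$ be a two-stage table and $0<\varepsilon<1$. The following are equivalent:*

1. *$T$ is realizable;*
2. *$\Lambda(T)$ has a solution;*
3. *$T$ is realized by FIFO travel times with values in $[1-\varepsilon,1+\varepsilon]$, under which any two distinct paths are strictly ranked by duration, in the same way at all departure times.*

*The same holds if all travel times and solutions are required to be periodic.*

*Proof:* Clearly (3) implies (1).

**A.** Assume (1). Extend the travel times to $\mathbb R$, periodically in the periodic case and as constants for $t\le0$ otherwise.

For continuous $f$ with $f-\mathrm{id}$ bounded, put $f^*(t)=\max_{s\le t}f(s)$. This function is continuous and nondecreasing, and $f^*-\mathrm{id}$ is bounded. Since $f$ maps $(-\infty,t]$ onto $(-\infty,f^*(t)]$, we have $(gf)^*=g^*f^*$. The maximum is attained within a bounded distance of $t$, so $f\prec g$ implies $f^*\prec g^*$.

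We may therefore replace every arrival map $a$ by $a^*$. The maps are now nondecreasing, with $|a-\mathrm{id}|\le C$ for some $C$, and they satisfy $\Lambda(T)$ for large $t$. Periodicity is preserved.

It remains to make them strictly increasing. In the periodic case use $(1-\lambda)a+\lambda\,\mathrm{id}$ with $\lambda>0$ small. In general put $t_n=(2C+1)n$, so that $a(t_n)<a(t_{n+1})$. On $[t_n,t_{n+1}]$, replace $a$ by $(1-\lambda_n)a+\lambda_n\ell_n$, where $\ell_n$ is its chord and $0<\lambda_n<1$.

On each sufficiently late interval $[t_r,t_{r+1}]$, the inequalities have a positive margin and depend continuously on finitely many $\lambda_n$. Each $\lambda_n$ affects only finitely many of these intervals. Small enough $\lambda_n$ therefore give a solution, which proves (2).

**B.** Assume (2), with solution $(f_{ij})$. We first arrange that $|f_{ij}-\mathrm{id}|\le C$ for some $C$. This is automatic in the periodic case. Otherwise we use a standard conjugation (compare [9]).

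Let $F$ be the pointwise maximum of $\mathrm{id}+1$ and all the $f_{ij}^{\pm1}$. It is a clock with $F\ge\mathrm{id}+1$. Map $[0,F(0)]$ affinely onto $[0,1]$, and extend this to a clock $h$ with $hF=h+1$. Then $hf_{ij}^{\pm1}h^{-1}\le\mathrm{id}+1$. So the clocks $hf_{ij}h^{-1}$ form a solution with $C=1$.

Choose a number $\psi(i)$ within $\varepsilon/4$ of 0, 1 or 2, according as $i$ is a source, a hub or a sink. Do so in such a way that the differences $\psi(j)-\psi(i)$, $i\neq j$, are distinct. For large $M$ put
$$a_{ij}(t)=f_{ij}\bigl(t-M\psi(i)\bigr)+M\psi(j).$$
A path $\Pi$ from $i$ to $j$ has $a_\Pi(t)=f_\Pi(t-M\psi(i))+M\psi(j)$. Hence the chosen routes win for all $t$ beyond some $t_1$.

The duration of $\Pi$ is within $2C$ of $M(\psi(j)-\psi(i))$. For large $M$ this ranks paths with different endpoint pairs, independently of $t$. Taking $(t-t_1)/M$ as the new time variable gives (3). ∎

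**THEOREM 2:** *A system $\Phi$ has a solution if and only if $\Lambda(T(\Phi))$ has one. The same holds for periodic solutions. If $T(\Phi)$ is static, then $\Phi$ has a solution consisting of translations.*

*Proof:* Given clocks on the links, define *transfers* between the hubs $p,q$ of a source $S$ or of a sink $W$ by
$$S[p,q]=f_{Sq}f_{Sp}^{-1},\qquad W[p,q]=f_{qW}^{-1}f_{pW}.$$
The transfers of a single source or sink $K$ satisfy $K[q,r]K[p,q]=K[p,r]$. Any family obeying this rule comes from clocks on the links of $K$, as one sees by giving one link the identity. Distinct sources and sinks have no link in common.

The path from $S$ to $W$ through $p$ eventually beats the one through $q$ exactly when $W[p,q]\prec S[p,q]$. So the link system consists of:

- (a) $Y_i[h_{i-1},h_i]\prec B_i[h_{i-1},h_i]$;
- (b) $B_i[h_{i-1},z_i]\prec W_{i-1}[h_{i-1},z_i]$;
- (c) $B_i[z_i,h_i]\prec W_i[z_i,h_i]$;
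- (d) $W_i[z_i,z_{i+1}]\prec Z[z_i,z_{i+1}]$.

Products below run over $i=k,\dots,1$ from left to right.

**A.** Suppose the link system is solved. Assign to each letter the product of the sink transfers around its triangle. For an inequality $u<v$, conditions (a)–(c) give
$$v^{-1}u=\prod Y_i[h_{i-1},h_i]\prec\prod B_i[z_i,h_i]\,B_i[h_{i-1},z_i]\prec\prod W_i[z_i,h_i]\,W_{i-1}[h_{i-1},z_i].$$
Call the last product $H$, and let $w=W_0[h_0,z_1]$. By (d),
$$wHw^{-1}=\prod W_i[z_i,z_{i+1}]\prec\prod Z[z_i,z_{i+1}]=\mathrm{id}.$$
Thus $u\prec v$. If the link clocks are periodic, or are translations, then so are the clocks of the letters.

**B.** We first note how to enlarge the factors of a product. Suppose $f_r\cdots f_1\prec\mathrm{id}$. Let $f_j^+$ be the clock that makes the product equal to the identity when substituted for $f_j$. Then
$$f_j\prec\tfrac12(f_j+f_j^+)\prec f_j^+ .$$
Replace $f_1,\dots,f_r$ one at a time by these averages, recomputing $f_j^+$ each time. Every factor becomes strictly larger, and the product remains $\prec\mathrm{id}$. If $f_r^+$ itself is used in the last step, the product becomes the identity.

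Now let $\Phi$ be solved. On the triangle of a letter $x$, let the transfer from $o$ to $x'$ be the clock of $x$, and let the other two transfers be the identity. For each inequality $u<v$ we then have $\prod Y_i[h_{i-1},h_i]=v^{-1}u\prec\mathrm{id}$.

Enlarge these $k$ factors to define $B_i[h_{i-1},h_i]$, and put $B_i[h_{i-1},z_i]=\mathrm{id}$. This determines the transfers of $B_i$ and gives (a).

Next enlarge the $2k$ factors of $\prod B_i[z_i,h_i]B_i[h_{i-1},z_i]$ to define $W_i[z_i,h_i]$ and $W_{i-1}[h_{i-1},z_i]$. This determines the transfers of the $W_i$ and gives (b), (c) and $H\prec\mathrm{id}$.

Finally enlarge the factors of $wHw^{-1}=\prod W_i[z_i,z_{i+1}]$ so that their product is the identity. The results are consistent transfers for $Z$, and they give (d). All these operations preserve periodicity. ∎

The next theorem extracts discrete structure from strict inequalities. A statement about "late" intervals means that it holds for those lying sufficiently far to the right.

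**THEOREM 3:** *Let $\Delta$ be a scheme.*

**A.** *If $\Delta$ has an integer model, then $\Phi(\Delta)$ has a solution. If the model is periodic, the solution may be taken periodic.*

**B.** *Given a solution of $\Phi(\Delta)$, call the bounded components of $X=\{t:\sigma(t)>t\}$ cells, and order them from left to right. Then:*

- *there are arbitrarily late cells;*
- *each letter of $\Delta$ maps every late cell into a cell;*
- *the induced maps are nondecreasing, tend to infinity, and satisfy the inequalities of $\Delta$ at all late cells;*
- *if $g$ is advancing and $x$ is a late cell, then $x\le gx\le g^2x\le\cdots$, and this sequence passes every cell.*

*Proof:*

**A.** Let $\sigma,\eta,\kappa$ commute with $t\mapsto t+1$ and interpolate linearly the values
$$\sigma(0)=0.4,\quad\sigma(0.8)=0.5;\qquad\eta(-0.2)=0.6,\quad\eta(0.5)=0.8;\qquad\kappa(0)=0.3,\quad\kappa(0.4)=1 .$$
Then $\eta>\mathrm{id}$. For $t\in[n,n+1]$ we have
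$$\sigma\kappa\sigma(t)\ge\sigma\kappa(n+0.4)=n+1.4>n+1.3\ge\kappa(t).$$
For $t\in[n-0.2,n+0.8]$ we have $\sigma(t)\le n+0.5$, so
$$\sigma\eta\sigma(t)\le\sigma(n+0.8)=n+0.5<n+0.6\le\eta(t).$$
This proves (S1).

Let $g$ be a map of the integer model. Each nonempty fiber $g^{-1}(r)$ is a finite interval $\{n_1,\dots,n_2\}$. Let $\hat g$ map $[n_1-0.2,\,n_2+0.5]$ affinely onto $[r,r+0.3]$, and interpolate linearly across the gaps. Then $\hat g$ is a clock, periodic if $g$ is.

By induction on length, every nonempty word $u$ satisfies
$$\hat u\bigl([n-0.2,n+0.5]\bigr)\subseteq[u(n),u(n)+0.3].$$
Hence, for $t\in[n-0.2,n+0.8]$ and nonempty words $u,v$,
$$\hat u\sigma(t)\le u(n)+0.3,\qquad\eta\hat u\sigma(t)\le u(n)+0.8,$$
$$\hat v(t)\ge v(n),\qquad\sigma\hat v(t)\ge v(n)+0.4 .$$
These bounds give (S3) for large $t$. The case $u=v=g$ gives $\hat g\sigma\prec\sigma\hat g$. If $g$ is advancing, then $\hat g(t)\ge n+1>t$ for large $t$. This proves (S2).

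**B.** Let $t$ be large. If neither $t$ nor $\kappa(t)$ were in $X$, then $\sigma\kappa\sigma(t)\le\sigma\kappa(t)\le\kappa(t)$, contrary to (S1). So $X$ is unbounded above.

If $t\in X$, then $\sigma\eta(t)<\sigma\eta\sigma(t)<\eta(t)$, so $\eta(t)\notin X$. The complement of $X$ is thus unbounded above as well, and there are arbitrarily late cells. The clock $\sigma$ fixes the endpoints of each cell, so it maps the cell onto itself.

For large $t\in X$ and a letter $g$ of $\Delta$, (S2) gives $g(t)<g\sigma(t)<\sigma g(t)$. Hence $g(t)\in X$. By continuity, $g$ maps each late cell into a single cell. The induced map is nondecreasing and tends to infinity, because $g$ is a clock.

Let $t$ lie in a late cell. If $u\le v$ belongs to $\Delta$, then $u(t)<u\sigma(t)<\sigma v(t)$, and $\sigma v(t)$ lies in the cell of $v(t)$. So the cell of $u(t)$ is not to the right of that of $v(t)$.

If $u<v$ belongs to $\Delta$, then $u(t)<\eta u(t)<\eta u\sigma(t)<v(t)$ and $\eta u(t)\notin X$. So the cell of $u(t)$ is strictly to the left of that of $v(t)$.

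Finally, an advancing $g$ satisfies $g(t)>t$ on a half-line. Its orbits there increase to infinity, since a finite limit would be a fixed point. ∎

**THEOREM 4:** *Let $Q$ be a tile set.*

**A.** *If $\Phi(\Delta_0(Q))$ has a solution, then $Q$ tiles $\mathbb Z^2$. If it has a periodic solution, then $Q$ has a doubly periodic tiling.*

**B.** *Suppose that $(k,l)\mapsto\theta(k+Ml)$ is a tiling of $\mathbb Z^2$ for some integer $M\ge1$ and some periodic $\theta:\mathbb Z\to Q$. Then $\Phi(\Delta_0(Q))$ has a periodic solution.*

**C.** *$\Phi(\Delta_1(Q))$ has a solution if and only if $Q$ tiles $\mathbb N^2$ with tile 1 occurring infinitely often in the first column.*

*Proof:*

**A.** We use the maps on cells given by Theorem 3B. Call a late cell $x$ a *site* if $ex=x$. By (D1), and because $E$ and $U$ are advancing, they send late cells to sites and commute there.

At a site $x$ there is a $j$ with $\rho_jx\ge x$. Otherwise monotonicity gives $\rho_1\cdots\rho_mx\le\rho_1x<x$, contrary to (D2). Let $\theta(x)$ be the least such $j$.

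If $\theta(x)=i$ and $\theta(Ex)=j$, then $\rho_jE\rho_ix\ge\rho_jEx\ge Ex$. By (D3), $j$ may be east of $i$. The same argument applies to $U$. Therefore
$$(k,l)\mapsto\theta(E^kU^lx)\tag{1}$$
is a tiling of $\mathbb N^2$. Compactness gives a tiling of $\mathbb Z^2$.

A periodic solution may be taken piecewise linear, by approximation. There are then finitely many cells modulo the period. The maps $E,U,\theta$ descend to the finite set of sites modulo the period. On the eventual image of $EU$ in this set, $E$ and $U$ are commuting permutations. For $x$ in that image, (1) defines a doubly periodic tiling of $\mathbb Z^2$.

**B.** We give a construction that will also serve for part C. Suppose we have $\theta:\mathbb Z\to Q$ and strictly increasing maps $E,U:\mathbb Z\to\mathbb Z$ such that, for all large $n$:

- $En>n$, $\;Un>n$ and $EUn=UEn$;
- $\theta(En)$ may be east of $\theta(n)$, and $\theta(Un)$ may be north of it.

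For a map $g$ on $\mathbb Z$, put $\tilde g(r)=3g(\lfloor r/3\rfloor)$. This operation respects composition. Interpret the letters $e,E,U$ by $\widetilde{\mathrm{id}},\tilde E,\tilde U$, and put
$$\rho_j(3n+1)=3n+1,\qquad\rho_j(3n-1)=\rho_j(3n)=\begin{cases}3n+1&\text{if }\theta(n)=j,\\3n-1&\text{otherwise.}\end{cases}$$
All these maps are nondecreasing and unbounded in both directions. Condition (D1) holds at large arguments, and $\tilde E,\tilde U$ are advancing. Also $\rho_1\cdots\rho_m(3n)=3n+1$, which gives (D2).

For (D3), suppose that $j$ may not be east of $i$, and let $n$ be large.

*Case 1:* $\theta(n)=i$. Then $\theta(En)\neq j$, so $\rho_j\tilde E\rho_i(3n)=\rho_j(3E(n))=3E(n)-1$.

*Case 2:* $\theta(n)\ne i$. Then $\rho_j\tilde E\rho_i(3n)=\rho_j(3E(n-1))\le3E(n-1)+1$.

In both cases the value is less than $\tilde E(3n)=3E(n)$. The argument for $U$ is the same. We thus have an integer model of $\Delta_0(Q)$.

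Under the hypothesis of part B, take $En=n+1$ and $Un=n+M$. The model is periodic, and Theorem 3A applies.

**C.** Suppose there is a solution. Take a late cell $y$, and use the site $x=Uby$ in (1). Put $x_l=U^lx$, which equals $bU^{l+1}y$ by (D4). Then (D4) also gives $x_l\le sx_l$. If $\theta(x_{l+1})=j\ne1$, it further gives
$$sx_{l+1}\le s\rho_jx_{l+1}\le sx_l .$$
Suppose that tile 1 does not occur in the first column above row $l_0$. Then $x_l\le sx_l\le sx_{l_0}$ for all $l\ge l_0$. This is impossible, since the $x_l$ pass every cell.

Conversely, let $\theta$ be a tiling of the stated kind. Order $\mathbb N^2$ by $k+l$ and then by $k$, and identify it in this order with the nonnegative integers. Define
$$E(k,l)=(k+1,l),\qquad U(k,l)=(k,l+1),\qquad b(k,l)=(0,k+l).$$
Let $s(n)$ be the first point after $n$ that lies in the first column and carries tile 1. On the negative integers, extend these four maps by the identity and extend $\theta$ arbitrarily.

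The construction of part B applies to $E,U,\theta$. Interpret $b,s$ by $\tilde b,\tilde s$, which are nondecreasing and unbounded in both directions. The first two conditions of (D4) are immediate.

For the third, let $n=(0,l)$, $n'=Un$ and $j\neq1$. The only point of the first column in $(n,n']$ is $n'$. If $\theta(n')=j$, then
$$\tilde s\rho_j(3n')=3s(n')=3s(n).$$
Otherwise,
$$\tilde s\rho_j(3n')=3s(n'-1)=3s(n).$$
So (D4) holds, and Theorem 3A gives a solution. ∎

We can now prove the main result.

**THEOREM 5:** *For continuous travel times, bounded above and below by positive constants:*

1. *the set of realizable tables is Σ¹₁-complete;*
2. *the set of periodically realizable tables is Σ⁰₁-complete;*
3. *no algorithm halts on every table, accepts all periodically realizable tables, and rejects all tables that are not realizable.*

*These statements remain true for two-stage tables. For such tables one may also require FIFO travel times with values in $[1-\varepsilon,1+\varepsilon]$, for any fixed $\varepsilon\in(0,1)$.*

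*Proof:*

**A.** *Upper bounds.* A continuous function on $[0,\infty)$ is coded by a sequence of rational polygonal functions converging at a prescribed rate on bounded intervals. Boundedness is an arithmetical property of the code. So is realization, which says that on each interval $[0,n]$ the required inequalities hold with some positive rational margin. Realizability is therefore Σ¹₁.

In the periodic case, scale the period to 1. By approximation, there is a realization if and only if there is a piecewise linear one with rational data. Such candidates can be enumerated and checked exactly, so the problem is Σ⁰₁.

**B.** *Hardness in general.* By Theorems 1, 2 and 4C, the table $T(\Phi(\Delta_1(Q)))$ is realizable if and only if $Q$ is a positive instance of (H). This proves (1).

**C.** *Hardness in the periodic case.* Theorem 4B needs tilings of a special form, so we enlarge a given Wang tile set $Q$ to a tile set $Q'$. For each pair of colors $\alpha,\beta$, add a tile with west color $\alpha$, east color $\beta$, north color $\alpha'$ and south color $\beta'$. The primed colors are new. Colors must match as usual, and in addition a new tile may not be east of a new tile.

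In a $Q'$-tiling of $\mathbb Z^2$, each column consists entirely of old tiles or entirely of new ones. A new column carries the color entering from the west in row $l$ to the east in row $l+1$. Deleting the new columns and undoing these shifts gives a $Q$-tiling of $\mathbb Z^2$. If the $Q'$-tiling is doubly periodic, so is the $Q$-tiling.

Conversely, let $Q$ have a tiling with periods $(r,0)$ and $(0,r)$. Insert a new column after every $r$ columns, raising each block by one row relative to the preceding block. The resulting $Q'$-tiling has periods $(r+1,1)$ and $(0,r)$. These vectors generate the kernel of
$$(k,l)\mapsto k-(r+1)l\pmod{r(r+1)} .$$
The tiling therefore has the form required in Theorem 4B, with $M=(2r-1)(r+1)$.

Let $T=T(\Phi(\Delta_0(Q')))$. By Theorems 1, 2 and 4, $T$ is periodically realizable if and only if $Q$ has a doubly periodic tiling. Moreover, $T$ is not realizable at all if $Q$ does not tile $\mathbb Z^2$. Now (GK) gives (2) and (3).

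All the tables constructed are two-stage, and the last assertion follows from Theorem 1. ∎

It follows that some realizable tables are not periodically realizable. It also follows that neither class has a characterization like Bodwin's, by an effectively enumerable list of effectively testable obstructions. Such a list would make the complement of the class recursively enumerable.

**COROLLARY:** *Every periodically realizable two-stage table has a periodic, piecewise linear, FIFO realization. No computable function of the number of nodes bounds the number of pieces per period that is needed.*

*Proof:* Existence follows from Theorem 1 by interpolation. By Theorem 5, it remains only to show that existence with at most $K$ pieces per link and period is decidable, given $T$ and $K$.

Scale the period to 1. A FIFO travel time then oscillates by less than 1. Write $c_{ij}=m_{ij}+\bar c_{ij}$, where $m_{ij}\ge0$ is an integer and $0<\bar c_{ij}<2$. Let $m(\Pi)$ be the sum of the $m_{ij}$ along $\Pi$, and let $\bar a_\Pi$ be the arrival map for the $\bar c_{ij}$.

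Integer translations commute with all arrival maps. So a route $R$ always beats $\Pi$ if and only if $m(\Pi)-m(R)\ge k_{R\Pi}$, where $k_{R\Pi}$ is the least integer exceeding $\max(\bar a_R-\bar a_\Pi)$. This integer lies between $-3$ and $4$.

There are finitely many possible vectors $(k_{R\Pi})$. Whether a given one arises from FIFO functions $\bar c_{ij}$ with at most $K$ pieces is a first-order question about the real field, and so is decidable by Tarski's theorem. Whether suitable $m_{ij}$ exist is an integer program. ∎

### Pareto optimal paths to one destination

With one destination and one objective, a tree of routes is always static. A second objective changes this, even if it is constant.

**THEOREM 6:** *Let $T$ be a two-stage table. The problem $P(T)$ is solved by some travel times, some periodic ones, or some constant ones if and only if $T$ is respectively realizable, periodically realizable, or static. Theorem 5(1)–(3) therefore holds for the problems $P(T)$.*

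*In particular, there is a periodic FIFO network on 49 nodes, with constant tolls, whose Pareto sets to the destination do not depend on the departure time and are not produced by any constant travel times with those tolls. Its 48-node table $T$ has a periodic, path ranking invariant, FIFO realization and is not static.*

*Proof:*

**A.** Let travel times bounded by $C$ realize $T$. Give $(V_j,d)$ the constant travel time $(J+1-j)(2C+1)$. Of two paths from one origin through different sinks, the one with the smaller toll is slower, so neither dominates the other. Two paths from one origin through the same sink have equal tolls, and the chosen one dominates. The Pareto sets are thus the $\mathcal E_i$.

**B.** Let $P(T)$ be solved. Consider two paths from a source through the same sink. Their tolls are equal, and only the chosen one is Pareto optimal. It must therefore be strictly faster, at every departure time.

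Give each link $(p,V_j)$ of $T$ the travel time of the path $p-V_j-d$, and keep the travel times of the links leaving sources. This realizes $T$. Both parts preserve periodicity and constancy.

**C.** Take $\Phi=\{gf<fg\}$ and $T=T(\Phi)$. This table has 13 sources, 17 hubs and 18 sinks. Section 4 gives a periodic solution of $\Phi$, while translations commute and so give none. Theorems 1 and 2 and parts A and B prove the last assertions. ∎

### When constant costs suffice

The non-commutation in Section 4 is essential. The following is an application of the classical translation number.

**THEOREM 7:** *Let periodic FIFO travel times realize a table. Suppose that the circle homeomorphisms induced by the arrival maps generate a group with no free subgroup of rank two. Then the table is static.*

*Proof:* Margulis [16] proved that a group of circle homeomorphisms with no such subgroup preserves a Borel probability measure. Lift this measure to a measure $\mu$ on $\mathbb R$, and extend the travel times periodically.

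For $f$ in the group generated by the arrival maps, let $\ell(f)$ be the signed $\mu$-measure of the half-open interval from $t$ to $f(t)$. By invariance, $\ell(f)$ does not depend on $t$, and $\ell(fg)=\ell(f)+\ell(g)$.

If $f>\mathrm{id}$ everywhere, then some iterate of $f$ moves 0 by at least a period, so $\ell(f)>0$. Apply this to each $a_{ij}$ and to each $a_{R(i,j)}^{-1}a_\Pi$, where $\Pi$ is a competing path. The constants $\ell(a_{ij})$ are positive and realize the table. ∎

## 6. FUTURE RESEARCH

Continuity is essential to the two-stage results. If jumps are allowed, every two-stage table is periodically realizable: the links leaving a source can deliver travelers at a time of day that identifies the source, and the links entering a sink can penalize the wrong hub at that time. For deeper networks with discontinuous travel times, such as timetables, we do not know whether realizability is decidable.

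The construction uses arbitrary graphs. It would be useful to know whether the problem is decidable on planar networks or on networks of bounded treewidth.

Theorem 6 keeps the tolls fixed. It leaves open whether time-invariant Pareto sets can always be reproduced when the constant costing is free to change every objective, or to add new ones.
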